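# Finite Model Approximations for Discounted POMDPs: An Exact Criterion and Near Optimality without the Weak Feller Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite models obtained by quantizing the belief and action spaces of a partially observed Markov decision process (POMDP) with bounded discounted cost. Saldi, Yüksel and Linder treated weakly continuous transitions with channels that are continuous in total variation. We give a necessary and sufficient condition for a quantization scheme to be asymptotically optimal for all such POMDPs, on any Borel state space and without moment conditions. We prove a corresponding characterization for POMDPs that are only measurable in the state and have a dominated channel. One explicit histogram quantizer meets both conditions, and its policy stays asymptotically optimal when the nonlinear filter is replaced by a finite automaton. For channels that are only weakly continuous, no scheme chosen independently of the model works, but worst-case representatives do. With suitable partitions of the state space, this last result covers arbitrary Borel channels.

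## I. Introduction

A POMDP is equivalent to a fully observed Markov decision process (MDP) whose state, the belief, is the conditional law of the hidden state. A standard way to solve this belief-MDP approximately is to divide the beliefs into finitely many cells, solve the resulting finite model, and apply its policy to the original system.

The basic justification is due to Saldi, Yüksel and Linder [1, Theorem 3]. They assume a bounded continuous cost, a weakly continuous transition kernel, a channel continuous in total variation, a compact action space, and two moment conditions. They conclude that the policies of the finite models, driven by the exact filter, are asymptotically optimal. The argument rests on the weak Feller property of the belief-MDP, proved by Feinberg, Kasyanov and Zgurovsky [2]. This property can fail for threshold sensors, switching dynamics, and noiseless partial observations.

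The closest related results are as follows. (i) The weak Feller property also holds for any channel if the transition kernel is continuous in total variation [3], which gives a second case of the approximation theorem [5]. Recent applications of belief quantization include [7], [8]. (ii) Error rates are available under Lipschitz and contraction conditions [4], [5]. Under Lipschitz-type conditions, [6] also treats controllers that run an approximate filter. (iii) Recursively rounded beliefs are analyzed in [9]–[11] through total variation or similar strong measures of the rounding error. In the models below, the reachable beliefs need not admit finite nets in total variation. (iv) Filtering and control with partition-based observations are studied in [12]. We know of no published characterization of the schemes for which the conclusion of [1] holds, nor of a fixed belief quantizer proved to work for merely measurable models.

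**Contributions of the paper.**

1. We characterize the schemes that are asymptotically optimal for every POMDP covered by the continuity conditions of [1] or [3] (Theorem 1). No moment condition is needed. The criterion matters even under the hypotheses of [1]: on non-compact state spaces, some grids allowed there fail (Example 2).
2. The same theorem characterizes the quantizers that work when the cost, the dynamics and the channel have no continuity in the state, provided the model is dominated. An explicit quantizer serves both classes (Theorem 2).
3. In both classes the exact filter can be discarded. A time-invariant controller that stores only the index of a cell is asymptotically optimal.
4. For weakly continuous channels, every model-independent scheme fails (Example 3). Model-dependent representatives restore asymptotic optimality from every prior, with no compactness or moment assumption (Theorem 3). Theorem 4 extends this to arbitrary channels.

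Several tools are borrowed. Continuous convergence of dynamic programs goes back to Langen [13] and is used for POMDPs in [14]. The question of characterizing universally consistent schemes is modeled on Stone's work on regression [15]. Our quantizer combines the type lattice of [16], used in [1], with Ulam's cell averaging [17]. Theorem 3 draws on worst-case aggregation [18], the representation of values by linear functions [19], and approximation by continuous policies [20].

Section II describes the model and Section III proves the continuity properties that we need. Section IV contains the characterization, and Section V constructs the quantizers. Section VI gives two counterexamples, and Section VII closes with remarks.

## II. Partially Observed Markov Decision Processes

The state, action and observation spaces $\mathsf X,\mathsf A,\mathsf Y$ are Borel subsets of Polish spaces. The transition kernel $p(dx'|x,a)$ and the channel $r(dy|x)$ are Borel. The cost $c:\mathsf X\times\mathsf A\to\mathbb R$ is bounded and Borel, and $\beta\in(0,1)$ is fixed. We write $z(g)=\int g\,dz$. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation norm of a signed measure.

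The system starts from $x_0\sim\mu$ and evolves by $x_{t+1}\sim p(\cdot|x_t,a_t)$ and $y_{t+1}\sim r(\cdot|x_{t+1})$. A policy $\pi$ selects $a_t$, possibly at random, from $(a_0,y_1,\dots,a_{t-1},y_t)$. Thus $\mu$ is the belief held when $a_0$ is chosen. Put
$$J(\pi,\mu)=\mathbb E^\pi_\mu\sum_{t\ge0}\beta^tc(x_t,a_t),\qquad J^*(\mu)=\inf_\pi J(\pi,\mu).$$

For $z\in\mathcal P(\mathsf X)$ let $zp_a=\int p(\cdot|x,a)\,z(dx)$. Fix a jointly Borel disintegration
$$r(dy|x)\,(zp_a)(dx)=F(z,a,y)(dx)\,H(dy|z,a).\tag{1}$$
Under every policy, the recursion $z_0=\mu$, $z_{t+1}=F(z_t,a_t,y_{t+1})$ gives the conditional law of $x_t$ [21, Ch. 10]. The belief-MDP has cost $\tilde c(z,a)=z(c(\cdot,a))$. Its kernel $\eta(\cdot|z,a)$ is the image of $H(\cdot|z,a)$ under $F(z,a,\cdot)$. For bounded Borel $u$, define
$$Lu(z,a)=\tilde c(z,a)+\beta\int u(F(z,a,y))\,H(dy|z,a).$$

We use the following standard verification result.

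**Lemma 1.** *Let $\mathsf Z\subset\mathcal P(\mathsf X)$ be Borel and invariant under $F$. Let $U:\mathsf Z\to\mathbb R$ be bounded and Borel, with $U=\inf_aLU(\cdot,a)$. If $LU(z,\cdot)$ is upper semicontinuous for each $z$, then $U=J^*$ on $\mathsf Z$.*

*Proof.* Under any policy, $\mathbb EU(z_t)\le\mathbb E[c(x_t,a_t)+\beta U(z_{t+1})]$. Discounted summation gives $U\le J^*$. By semicontinuity, the infimum may be restricted to a dense sequence of actions. Choosing the first of these with $LU(z,a)\le U(z)+\varepsilon$ defines a Borel policy of cost at most $U+\varepsilon/(1-\beta)$. ∎

## III. Continuity Properties of Belief-MDPs

### A. Two Notions of Convergence

We treat two settings in parallel. Each consists of a belief space $\mathsf Z$ and a class $\mathcal G$ of test functions.

- **Setting W (weak).** Here $\mathsf Z=\mathcal P(\mathsf X)$, and $\mathcal G$ consists of the bounded continuous functions.
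- **Setting S (setwise).** Here $\mathsf Z=\{z:z\ll m\}$ for a fixed $m\in\mathcal P(\mathsf X)$, and $\mathcal G$ consists of the bounded Borel functions.

In either setting, $z_n\to z$ means that $z_n(g)\to z(g)$ for all $g\in\mathcal G$. Measurability always refers to the usual Borel structure of $\mathcal P(\mathsf X)$. A statement about all convergent sequences also applies along subsequences, since missing terms can be set equal to the limit.

Functions $g_n$ on $\mathsf X$ converge *continuously* to $g$ if $g_n(x_n)\to g(x)$ whenever $x_n\to x$. Suppose that uniformly bounded Borel functions $g_n$ converge to $g\in\mathcal G$, continuously in Setting W or in $L^1(m)$ in Setting S. Then
$$z_n\to z\quad\Longrightarrow\quad z_n(g_n)\to z(g).\tag{2}$$
In Setting W this follows from Skorokhod's representation theorem. In Setting S, the Vitali–Hahn–Saks theorem makes the $z_n$ uniformly absolutely continuous with respect to $m$, so $z_n(|g_n-g|)\to0$.

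### B. Assumptions and Their Consequences

**Assumption 1 (Setting W).**

- (a) $\mathsf A$ is compact and $c$ is continuous.
- (b) $p$ is weakly continuous in $(x,a)$.
- (c) Either $r$ or $p$ is continuous in total variation.

**Assumption 2 (Setting S).**

- (a) $\mathsf A$ is compact. The maps $a\mapsto c(\cdot,a)$ and $a\mapsto p(B|\cdot,a)$, for each Borel $B$, are continuous into $L^1(m)$.
- (b) $mp_a\ll m$ for every $a$.
- (c) $r(dy|x)=\ell(x,y)\psi(dy)$ for a $\sigma$-finite measure $\psi$ and a Borel function $\ell\ge0$.

Under Assumption 2 we take $F(z,a,y)$ to be the normalization of $\ell(x,y)(zp_a)(dx)$. When normalization is impossible, we take it to be $zp_a$. Then $\mathsf Z$ is invariant under $F$.

**Example 1.** Assumption 2 imposes no continuity in the state. Its part (c) holds for every channel with countably many outputs. It also holds for $y=h(x)+w$ with $h$ Borel and $w$ having a density. Parts (a) and (b) hold in the following cases, if $\mathsf A$ is compact and each $c(x,\cdot)$ is continuous.

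(i) Let $\mathsf X=\mathbb R^d$ and let $m$ be standard Gaussian. One may take $x_{t+1}=f(x_t,a_t)+v_t$, where $f$ is Borel in $x$ and continuous in $a$, and $v_t$ has a density. One may also take the noiseless system $x_{t+1}=f(x_t)+a_t$, provided preimages of Lebesgue null sets under $f$ are null. Both claims follow from continuity of translation in $L^1$.

(ii) Let $p(B|x,\cdot)$ be continuous for all $x$ and $B$, which is automatic for finite $\mathsf A$. Given a prior $\mu$ and a dense sequence $(a^k)$, put
$$\bar p=\sum_{k\ge1}2^{-k}p_{a^k},\qquad m=\sum_{t\ge0}2^{-t-1}\mu\bar p^{\,t}.$$
Then $\mu\ll m$. If $m(B)=0$, then $mp_a(B)$ vanishes at every $a^k$, and hence at every $a$.

Case (ii) includes $\mathsf X=[0,1]$ and $\mathsf A=\{0\}\cup\{1/k:k\ge1\}$, with $p(dx'|x,1/k)=(1+\sin2\pi kx')\,dx'$ and $p(dx'|x,0)=dx'$. Without observations, the beliefs reachable in one step are not totally bounded in total variation.

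In the rest of this section, the assumption belonging to the chosen setting is in force. In Setting W the next lemma is due to [2], [3], and we include a short proof.

**Lemma 2.** *Let $z_n\to z$ and $a_n\to a$. Then $\tilde c(z_n,a_n)\to\tilde c(z,a)$ and $\|H(\cdot|z_n,a_n)-H(\cdot|z,a)\|\to0$. Moreover, along a subsequence, $F(z_n,a_n,y)\to F(z,a,y)$ for $H(\cdot|z,a)$-almost every $y$.*

*Proof.* By (2), the costs converge and $w_n:=z_np_{a_n}\to w:=zp_a$. Abbreviate the kernels in (1) by $H_n,F_n$ and $H,F$.

*Setting W.* For $g\in\mathcal G$, put
$$R_n(dy)=\int g(x)r(dy|x)\,w_n(dx)=F_n(y)(g)\,H_n(dy),$$
and define $R$ likewise. We claim that $\|R_n-R\|\to0$. If $r$ is continuous in total variation, take random variables $X_n\to X$ with laws $w_n,w$. Then
$$\|R_n-R\|\le\mathbb E\|g(X_n)r(\cdot|X_n)-g(X)r(\cdot|X)\|\to0.$$
If $p$ is continuous in total variation, the same coupling applied to $z_n,z$ gives $\|w_n-w\|\to0$, which also proves the claim.

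Taking $g=1$ gives $\|H_n-H\|\to0$. For general $g$,
$$\int|F_n(y)(g)-F(y)(g)|\,H(dy)\le\|g\|\,\|H_n-H\|+\|R_n-R\|\to0.$$
A diagonal argument over a countable convergence-determining subset of $\mathcal G$ gives the subsequence.

*Setting S.* Truncation shows that $\liminf_nw_n(\phi)\ge w(\phi)$ for every Borel $\phi\ge0$. The $\psi$-densities of $H_n$ and $H$ are $h_n(y)=w_n(\ell(\cdot,y))$ and $h(y)=w(\ell(\cdot,y))$, so $\liminf_nh_n\ge h$. By dominated convergence,
$$\|H_n-H\|=2\int(h-h_n)^+d\psi\to0.$$
Pass to a subsequence with $h_n\to h$ almost everywhere. For $H$-almost every $y$ we then have $h_n(y)\to h(y)\in(0,\infty)$. At each such $y$, and for every Borel $g$ with $0\le g\le1$, taking $\phi=g\,\ell(\cdot,y)$ gives
$$\liminf_nF_n(y)(g)\ge F(y)(g).$$
The same holds for $1-g$. The exceptional set does not depend on $g$, so $F_n(y)\to F(y)$ setwise. ∎

**Lemma 3.** *(a) Let $u_n:\mathsf Z^2\to\mathbb R$ and $u:\mathsf Z\to\mathbb R$ be uniformly bounded and Borel. Suppose that $\limsup_nu_n(z_n,z_n')\le u(z)$ whenever $z_n\to z$ and $z_n'\to z$. Then, for such sequences and for $a_n\to a$,*
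$$\limsup_n\int u_n\big(F(z_n,a_n,y),F(z_n',a_n,y)\big)H(dy|z_n,a_n)\le\int u\,d\eta(\cdot|z,a).$$

*(b) The functions $J^*$ and $LJ^*$ are Borel and sequentially continuous, and $J^*=\min_aLJ^*(\cdot,a)$.*

*Proof.* (a) Pass to a subsequence attaining the upper limit. By two applications of Lemma 2, we may assume that both arguments of $u_n$ converge to $F(z,a,y)$ for $H(\cdot|z,a)$-almost every $y$. Replacing $H(\cdot|z_n,a_n)$ by $H(\cdot|z,a)$ changes the integral by $o(1)$. Now apply Fatou's lemma.

(b) Let $u$ be bounded, Borel and sequentially continuous. Part (a), applied to $u$ and $-u$, shows that $Lu$ is sequentially continuous. Since $\mathsf A$ is compact, so is $\min_aLu(\cdot,a)$. This minimum is Borel because it equals an infimum over a countable dense set. Thus $u\mapsto\min_aLu(\cdot,a)$ is a contraction on the Banach space of such functions. Its fixed point is $J^*$ by Lemma 1. ∎

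## IV. Finite Model Approximations

### A. Finite Models and Their Policies

A *scheme* specifies, for each $n$, a finite Borel partition $\{S_{n,i}\}_i$ of $\mathsf Z$ and a probability measure $\nu_{n,i}$ on each cell, called its weight. Write $\nu_n(\cdot|z)=\nu_{n,i}$ for $z\in S_{n,i}$. If all weights are point masses, we write $\nu_n(\cdot|z)=\delta_{Q_nz}$ and call the scheme a *quantizer*.

An *action net* is a sequence of finite sets $\Lambda_n\subset\mathsf A$ with $\operatorname{dist}(a,\Lambda_n)\to0$ for every $a$. Following [1], the $n$th finite model has the cells as states, actions $\Lambda_n$, and
$$c_n(i,a)=\int\tilde c(z,a)\,\nu_{n,i}(dz),\qquad p_n(j|i,a)=\int\eta(S_{n,j}|z,a)\,\nu_{n,i}(dz).$$
Let $V_n$ be its value function and $f_n$ any optimal deterministic stationary policy. We regard both as functions on $\mathsf Z$ that are constant on cells. Then
$$V_n(z)=\min_{a\in\Lambda_n}q_n(z,a)=q_n(z,f_n(z)),\qquad q_n(z,a):=\int LV_n(z',a)\,\nu_n(dz'|z).$$

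There are two ways to use $f_n$ in the POMDP.

- The policy $\pi_n$, considered in [1], runs the exact filter and plays $a_t=f_n(z_t)$.
- The policy $\hat\pi_n$ starts from $\hat z_0=\mu$ and plays $a_t=f_n(\hat z_t)$. It then draws $z'\sim\nu_n(\cdot|\hat z_t)$ and sets $\hat z_{t+1}=F(z',a_t,y_{t+1})$.

The second policy needs to remember only the cell of $\hat z_t$. For a quantizer, it is a deterministic time-invariant automaton on the states of the finite model.

### B. A Necessary and Sufficient Condition

Call a scheme *consistent* if
$$\int|z'(g)-z(g)|\,\nu_n(dz'|z_n)\to0\quad\text{whenever }z_n\to z\text{ and }g\in\mathcal G.\tag{3}$$
For a quantizer, this says that $z_n\to z$ implies $Q_nz_n\to z$.

**Theorem 1.** *Consider any scheme in Setting W, or any quantizer in Setting S. Call a POMDP on $\mathsf X$ admissible if it satisfies Assumption 1 or Assumption 2, respectively. The following are equivalent.*

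*(i) The scheme is consistent.*

*(ii) For every admissible POMDP, every action net, every choice of $f_n$, and every sequence $\mu_n\to\mu$ in $\mathsf Z$,*
$$\lim_nV_n(\mu_n)=\lim_nJ(\pi_n,\mu_n)=\lim_nJ(\hat\pi_n,\mu_n)=J^*(\mu).$$

*(iii) For every admissible POMDP with $|\mathsf Y|=1$, every action net, every choice of $f_n$, and every $\mu\in\mathsf Z$, we have $J(\pi_n,\mu)\to J^*(\mu)$.*

*Proof.* Clearly (ii) implies (iii).

**(i) implies (ii).** We begin with a consequence of consistency. Let $z_n\to z$ and let $\phi_n$ be uniformly bounded Borel functions on $\mathsf Z$. Then
$$\Big[\limsup_n\phi_n(z_n')\le b\ \text{ for all }z_n'\to z\Big]\ \Longrightarrow\ \limsup_n\int\phi_n\,d\nu_n(\cdot|z_n)\le b.\tag{4}$$
For a quantizer, take $z_n'=Q_nz_n$. In Setting W the space $\mathsf Z$ is metrizable. The hypothesis therefore gives, for each $\varepsilon>0$, a neighborhood $O$ of $z$ on which $\phi_n\le b+\varepsilon$ for all large $n$. A basic neighborhood involves finitely many test functions, so (3) gives $\nu_n(O|z_n)\to1$. This proves (4).

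*Values.* Let $D$ be the supremum of $\limsup_n|V_n(z_n)-J^*(z)|$ over all $z$ and all $z_n\to z$. It is finite. Apply Lemma 3(a) to $\pm V_n$, with $u=\pm J^*+D$, and then apply (4). This gives
$$\limsup_n|q_n(z_n,a_n)-LJ^*(z,a)|\le\beta D\quad\text{whenever }z_n\to z,\ a_n\to a.\tag{5}$$
Take $a$ optimal at $z$ and $a_n\in\Lambda_n$ tending to $a$. Then $\limsup_nV_n(z_n)\le J^*(z)+\beta D$. Taking instead convergent subsequences of $a_n=f_n(z_n)$ gives $\liminf_nV_n(z_n)\ge J^*(z)-\beta D$. Hence $D\le\beta D$, so $D=0$. It now follows from (5) that
$$LJ^*(z,a)=J^*(z)\quad\text{if }z_n\to z\text{ and }a\text{ is a limit point of }f_n(z_n).\tag{6}$$

*Policies.* Let $W_n(z,\hat z)$ be the cost of $\hat\pi_n$ when $x_0\sim z$ and $\hat z_0=\hat z$. The controller's randomization is independent of the system noise, so $(z_t,\hat z_t)$ is a Markov chain. With $a=f_n(\hat z)$,
$$W_n(z,\hat z)=\tilde c(z,a)+\beta\iint W_n\big(F(z,a,y),F(z',a,y)\big)H(dy|z,a)\,\nu_n(dz'|\hat z).$$
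Let $D'$ be the supremum of $\limsup_nW_n(z_n,\hat z_n)-J^*(z)$ over all $z$ and all $z_n\to z$, $\hat z_n\to z$.

Fix two such sequences. Pass to a subsequence that attains the upper limit and along which $f_n(\hat z_n)\to a$. Apply Lemma 3(a), with $u=J^*+D'$, to the inner integral, and apply (4) to the outer one. Together with (6), this gives
$$\limsup_nW_n(z_n,\hat z_n)\le LJ^*(z,a)+\beta D'=J^*(z)+\beta D'.$$
Thus $D'\le0$. Since $W_n(\mu_n,\mu_n)\ge J^*(\mu_n)\to J^*(\mu)$, the claim for $\hat\pi_n$ follows.

For $\pi_n$, the function $W_n(z)=J(\pi_n,z)$ satisfies $W_n(z)=LW_n(z,f_n(z))$. The same argument applies with one sequence and without the outer integral.

**(iii) implies (i).** Fix $z_n\to z$ and $g\in\mathcal G$. We may assume $0\le g\le1$. Put
$$\theta=z(g),\qquad G_n(\zeta)=\int z'(g)\,\nu_n(dz'|\zeta).$$
We construct a POMDP in which any violation of (3) appears to the finite model as a profitable bet.

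Suppose first that there are $z^\pm\in\mathsf Z$ with $z^-(g)<\theta<z^+(g)$. Put $\kappa=\min\{\theta-z^-(g),\,z^+(g)-\theta\}$. For $s\in[-1,1]$, let $\sigma_s$ be the mixture of $z^-$ and $z^+$ with $\sigma_s(g)=\theta+\kappa s$. If there is no such pair, put $\kappa=0$ and $\sigma_s=z$. In both cases $s\mapsto\sigma_s$ is affine.

Given $\delta>0$, choose $k_0$ such that $|z_k(g)-\theta|\le\delta/2$ for $k\ge k_0$. Consider the POMDP with one observation value and the following actions.

| action | cost in state $x$ | law of the next state |
|---|---|---|
| rest | $0$ | $z$ |
| bet$_\pm$ | $\delta\pm(g(x)-\theta)$ | $z$ |
| read | $\delta$ | $\sigma_{g(x)-\theta}$ |
| $1/k$, for $k\ge k_0$ | $\delta$ | $z_k$ |
| $0$ | $\delta$ | $z$ |

The four named actions are isolated points. The action space is compact, and the model is admissible because $z_k\to z$. Let $\Lambda_n$ contain all actions except $1/k$ for $k>n$.

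Every belief $\zeta$ reachable from $z$ satisfies $|\zeta(g)-\theta|\le\delta/2$. At these beliefs, every action other than rest costs at least $\delta/2$. Hence $J^*(z)=0$, and (iii) forces $f_n(z)=\text{rest}$ for large $n$. For these $n$ we have $V_n(z)=\beta V_n(z)$, so $V_n(z)=0$.

Using the two bets, the action $1/n$, and read, respectively, we obtain
$$V_n(\zeta)\le\delta-|G_n(\zeta)-\theta|\quad\text{for all }\zeta\in\mathsf Z,$$
$$0=V_n(z)\le\delta+\beta V_n(z_n),$$
$$V_n(z_n)\le\delta+\beta\int V_n(\sigma_{z'(g)-\theta})\,\nu_n(dz'|z_n).$$
Combining these inequalities gives, for large $n$,
$$|G_n(z_n)-\theta|\le\frac{2\delta}{\beta},\qquad\int|G_n(\sigma_{z'(g)-\theta})-\theta|\,\nu_n(dz'|z_n)\le\frac{3\delta}{\beta^2}.\tag{7}$$
Neither left-hand side depends on $\delta$, so both tend to zero.

If $\kappa=0$, then $z'(g)-\theta$ does not change sign on $\mathsf Z$, and the first limit is (3). Suppose $\kappa>0$. The first limit, $G_n(z_n)\to z(g)$, has been proved for every convergent sequence. Applying it to sequences $\sigma_{s_n}\to\sigma_s$ and using compactness of $[-1,1]$, we get
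$$\sup_s|G_n(\sigma_s)-\theta-\kappa s|\to0.$$
The second limit in (7) therefore gives $\kappa\int|z'(g)-\theta|\,\nu_n(dz'|z_n)\to0$, which is (3). ∎

**Remark 1.** By (ii) and Lemma 3(b), convergence is uniform over tight families of priors in Setting W. In Setting S it is uniform over priors with uniformly integrable densities. No relation between the belief resolution and the action resolution is required. The sufficiency proof also applies with $\Lambda_n=\mathsf A$ whenever $f_n$ exists.

**Remark 2.** If $\mathsf X$ is compact, every scheme whose largest cell diameter tends to zero is consistent in Setting W. Theorem 1 therefore contains the compact case of [1, Theorem 3].

## V. Quantization of the Belief Space

### A. A Construction for Both Settings

Choose finite Borel partitions $\{B_{n,j}\}_{j\le k_n}$ of $\mathsf X$ into nonempty sets. Write $B_n(x)$ for the set containing $x$. We require that
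$$x_n\to x\ \text{ and }\ x_n'\in B_n(x_n)\quad\Longrightarrow\quad x_n'\to x.\tag{8}$$
In $\mathbb R^d$, divide $[-n,n)^d$ into cubes of side $1/n$ and add its complement. In general, embed $\mathsf X$ in the Hilbert cube and use sets of diameter at most $1/n$ there.

Given $z$, round each number $z(B_{n,j})$ down to a multiple of $1/(nk_n)$. Then round up, in order of index, just enough of the coordinates that were changed to restore total mass one. The resulting vector $\rho_n(z)$ satisfies
$$\sum_j|\rho_{n,j}(z)-z(B_{n,j})|\le1/n,$$
and zero coordinates remain zero. The *lattice cells* are the nonempty level sets of $\rho_n$ in $\mathsf Z$.

Let $m_{n,j}=m(\cdot\,|B_{n,j})$. If $m(B_{n,j})=0$, let $m_{n,j}$ be any probability measure on $B_{n,j}$. The *histogram quantizer* is
$$Q_nz=\sum_j\rho_{n,j}(z)\,m_{n,j}.$$
The belief $Q_nz$ lies in the cell of $z$. The construction uses only $m$ and the partitions.

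**Theorem 2.** *Statement (ii) of Theorem 1 holds*

*(a) under Assumption 1, for the lattice cells with arbitrary weights, and in particular for the histogram quantizer;*

*(b) under Assumption 2, for the histogram quantizer.*

*Proof.* For bounded Borel $g$, put $M_ng(x)=\sup_{B_n(x)}g+2\|g\|/n$. Two beliefs in one lattice cell satisfy $\sum_j|z(B_{n,j})-z'(B_{n,j})|\le2/n$. Hence
$$z'(g)\le z(M_ng)\quad\text{if $z$ and $z'$ lie in the same cell.}\tag{9}$$
For uniformly bounded $g_n$, property (8) gives
$$g_n\to g\text{ continuously}\quad\Longrightarrow\quad M_ng_n\to g\text{ continuously}.\tag{10}$$

(a) Let $z_n\to z$ and $g\in\mathcal G$. Apply (9), (10) and (2) to $g$ and to $-g$. The supremum of $|z'(g)-z(g)|$ over the cell of $z_n$ then tends to zero. This gives (3) for any weights.

(b) Put $E_ng=\sum_jm_{n,j}(g)1_{B_{n,j}}$. For bounded continuous $g$, (8) and bounded convergence give $E_ng\to g$ in $L^1(m)$. Such functions are dense in $L^1(m)$ and each $E_n$ is a contraction, so the convergence holds for every bounded Borel $g$. Also,
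$$|(Q_nz_n)(g)-z_n(E_ng)|\le\|g\|/n.$$
If $z_n\to z$ setwise, (2) now gives $Q_nz_n\to z$ setwise. ∎

The constructions in [1] for general dynamics represent each set $B_{n,j}$ by a single point. For nonatomic $m$, this cannot work for all measurable costs, since the cost can be changed on the countable set of chosen points without changing the control problem. Spreading the mass according to $m$ is what permits the removal of continuity.

### B. Construction for Weakly Continuous Channels

From now on $\mathsf Z=\mathcal P(\mathsf X)$.

**Assumption 3.** The cost $c$ is continuous, and $p$ and $r$ are weakly continuous.

None of the spaces needs to be compact. The assumption covers all systems $x_{t+1}=f(x_t,a_t,v_t)$, $y_t=h(x_t,w_t)$ with continuous $f$ and $h$, whatever the laws of the i.i.d. noises.

Example 3 below shows that the weights must now depend on the model. We keep the lattice cells $S_{n,i}$ and fix an action net. Let $\bar V_n$ be the unique function, constant on cells, that satisfies
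$$\bar V_n(z)=\min_{a\in\Lambda_n}\ \sup_{z'\in S_{n,i}}L\bar V_n(z',a),\qquad z\in S_{n,i}.$$
It exists because the right-hand side defines a $\beta$-contraction. For each $i$ and $a$, choose $z_{n,i,a}\in S_{n,i}$ attaining the supremum within $1/n$. The *worst-case finite model* has
$$c_n(i,a)=\tilde c(z_{n,i,a},a),\qquad p_n(j|i,a)=\eta(S_{n,j}|z_{n,i,a},a).$$
Define $V_n$, $f_n$ and $\pi_n$ from this model as before.

**Theorem 3.** *Under Assumption 3, for every $\mu\in\mathcal P(\mathsf X)$,*
$$J^*(\mu)\le J(\pi_n,\mu)\le V_n(\mu)+\frac{2}{n(1-\beta)^2}\qquad\text{and}\qquad\lim_nV_n(\mu)=J^*(\mu).$$

*Proof.* *Step 1: the inequality.* Put $e_n=1/(n(1-\beta))$. The Bellman operator of the finite model maps $\bar V_n$ to a function between $\bar V_n-1/n$ and $\bar V_n$. Hence $\bar V_n-e_n\le V_n\le\bar V_n$. For $z\in S_{n,i}$ and $a=f_n(z)$,
$$L\bar V_n(z,a)\le L\bar V_n(z_{n,i,a},a)+\tfrac1n\le V_n(z)+\beta e_n+\tfrac1n\le\bar V_n(z)+e_n.$$
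Iterating gives $J(\pi_n,\cdot)\le\bar V_n+e_n/(1-\beta)$, which implies the stated inequality. It remains to prove that $\limsup_n\bar V_n\le J^*$.

*Step 2: a representation of $J^*$.* Let $\mathcal A_0$ consist of the constant $\|c\|/(1-\beta)$. Let $\mathcal A_{t+1}$ consist of all functions
$$\alpha(x)=c(x,a)+\beta\iint\sum_{j=1}^lh_j(y)\alpha_j(x')\,r(dy|x')\,p(dx'|x,a).\tag{11}$$
Here $a\in\mathsf A$, $l\ge1$, $\alpha_j\in\mathcal A_t$, and the $h_j$ are nonnegative continuous functions on $\mathsf Y$ with sum one. By induction and Assumption 3, the right-hand side is bounded and continuous in $(x,a)$. By (1),
$$z(\alpha)=\tilde c(z,a)+\beta\int\sum_jh_j(y)\,F(z,a,y)(\alpha_j)\,H(dy|z,a).\tag{12}$$

Put $U_t(z)=\inf_{\alpha\in\mathcal A_t}z(\alpha)$, an upper semicontinuous function. For each rational $b$, the open cover of $\{U_t<b\}$ by the sets $\{z:z(\alpha)<b\}$ has a countable subcover. Hence there is a sequence $(\alpha_j)$ in $\mathcal A_t$ with $U_t(z)=\inf_jz(\alpha_j)$ for all $z$.

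We claim that, for fixed $(z,a)$, the infimum of (12) equals $LU_t(z,a)$. It is clearly no smaller. Conversely, $\min_{j\le l}F(z,a,y)(\alpha_j)$ decreases to $U_t(F(z,a,y))$ as $l\to\infty$. For fixed $l$, this minimum is attained by taking the $h_j$ to be the indicators of a Borel partition of $\mathsf Y$. Approximate these indicators in $L^1(H(\cdot|z,a))$ by continuous functions, and project the resulting vector onto the probability simplex. The projection is Lipschitz and fixes the vertices, so the claim follows.

Consequently $LU_t(z,\cdot)$ is upper semicontinuous and $U_{t+1}=\inf_aLU_t(\cdot,a)$. By contraction, $U_t$ converges uniformly, and its limit satisfies the hypotheses of Lemma 1. Thus $U_t\to J^*$.

*Step 3: comparison.* We show by induction on $t$ that each $\alpha\in\mathcal A_t$ admits uniformly bounded Borel functions $\alpha^n$ such that
$$\alpha^n\to\alpha\text{ continuously},\qquad\bar V_n(z)\le z(\alpha^n)\ \text{ for all }z.\tag{13}$$
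For $t=0$ take $\alpha^n=\alpha$.

Let $\alpha$ be given by (11), and choose $a_n\in\Lambda_n$ with $a_n\to a$. Define $\gamma^n$ by (11), with $a_n$ and $\alpha_j^n$ in place of $a$ and $\alpha_j$. By (2) and Assumption 3, $\gamma^n\to\alpha$ continuously. The induction hypothesis and (12) give $L\bar V_n(z',a_n)\le z'(\gamma^n)$ for every $z'$. Taking the supremum over the cell of $z$ and using (9), we obtain $\bar V_n(z)\le z(M_n\gamma^n)$. By (10), $\alpha^n=M_n\gamma^n$ satisfies (13).

It follows that $\limsup_n\bar V_n(\mu)\le U_t(\mu)$ for every $t$. Letting $t\to\infty$ completes the proof. ∎

### C. Construction for Arbitrary Channels

The topology of $\mathsf X$ enters the construction above only through (8). We may therefore choose it to suit the model.

**Theorem 4.** *Let $\mathsf A$ be compact, and let $c(x,\cdot)$ and $p(B|x,\cdot)$ be continuous for every $x$ and every Borel $B$. Let $r$ be any Borel channel. Then there are finite Borel partitions of $\mathsf X$ for which the conclusions of Theorem 3 hold, for all priors and all action nets. In particular, this applies to every POMDP with finitely many actions.*

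*Proof.* We use two facts from [22, Theorem 13.11 and Lemma 13.3]. First, a Borel map from a Polish space to a second countable space is continuous for some finer Polish topology with the same Borel sets. Second, an increasing sequence of such topologies generates a Polish topology with the same Borel sets.

Start with a Polish topology $\tau_0$ generating the Borel sets of $\mathsf X$. Given $\tau_k$, consider the map
$$x\mapsto\big(r(\cdot|x),\,c(x,\cdot),\,p(\cdot|x,\cdot)\big)\in\mathcal P(\mathsf Y)\times C(\mathsf A)\times C\big(\mathsf A,\mathcal P(\mathsf X,\tau_k)\big).$$
It is well defined because setwise continuity implies weak continuity for $\tau_k$. It is Borel because the two function spaces are separable and their Borel sets are generated by evaluations. Choose $\tau_{k+1}\supset\tau_k$ making it continuous, and let $\tau$ be generated by all the $\tau_k$.

For $\tau$, the cost is jointly continuous and $r$ is weakly continuous. If $x_n\to x$ in $\tau$ and $a_n\to a$, then $p(\cdot|x_n,a_n)\to p(\cdot|x,a)$ weakly for every $\tau_k$. Each $\tau$-open set is the increasing union of its $\tau_k$-interiors, so the portmanteau theorem gives weak convergence for $\tau$. Thus Assumption 3 holds for $\tau$. Choose partitions satisfying (8) for $\tau$ and apply Theorem 3. ∎

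## VI. Examples

### A. An Inconsistent Scheme on a Non-compact Space

For non-compact $\mathsf X$, the construction in [1] uses a moment function $v$. It takes a $1/n$-net of the compact set $\mathcal K_k=\{z:z(v)\le k\}$ and merges all other beliefs into one pseudo-state. This approximates each fixed belief with $z(v)<\infty$ as $n,k\to\infty$. It need not satisfy (3) along moving sequences, and the conclusion can then fail.

**Example 2.** Let $\mathsf X=[0,\infty)\times\{0,1\}$, $\mathsf A=\{0,1\}$ and $|\mathsf Y|=1$. Under action $a$, the state $(s,b)$ moves to $(2s,a)$ at cost $1-b+\beta a/2$. Let $v(s,b)=s$ and $\mu=\delta_{(0,1)}$. Then $\int v\,dp(\cdot|x,a)=2v(x)$, and every part of [1, Assumption 1] holds.

The beliefs with $z(v)=k$ are dense in $\mathcal K_k$, since the moment can be raised by moving an arbitrarily small mass far away. Choose the net among these beliefs, and use point masses as weights. Under either action, every representative moves to a belief with moment at least $2k$. So every transition of the finite model leads to the pseudo-state.

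The optimal policy of the finite model therefore always plays $a=0$, and its true cost is $\beta/(1-\beta)$. Always playing $a=1$ costs half as much. The gap is the same for all $n$ and $k$. Hence [1, Theorem 3], read with arbitrary nets, needs a further condition in the non-compact case. Theorem 2(a) supplies cells for which all weights work.

### B. No Fixed Scheme Handles Weakly Continuous Channels

**Example 3.** Let $\mathsf X=[0,1]\times\{-1,1\}$. We show that every scheme on $\mathcal P(\mathsf X)$ fails for some POMDP satisfying Assumption 3 with compact $\mathsf A$. By Theorem 1, we may assume that the scheme is consistent in Setting W.

There are countably many barycenters $\int z\,\nu_{n,i}(dz)$. Choose $\theta\in[0,1]$ such that none of them charges $\{\theta\}\times\{-1,1\}$. Put $g(s,b)=b$, and let
$$y=b(s-\theta)^2,\qquad\mu=\tfrac12\big(\delta_{(\theta,-1)}+\delta_{(\theta,1)}\big),\qquad\delta=\beta/3.$$
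There are four actions. Rest costs $0$ and bet$_\pm$ costs $\delta\pm b$, and these three actions redraw the state from $\mu$. Wait costs $\delta$ and leaves the state unchanged.

Starting from $\mu$, the observation is always $0$ and the belief stays equal to $\mu$. Hence $J^*(\mu)=0$. If $J(\pi_n,\mu)\to0$, then $f_n(\mu)=\text{rest}$ for large $n$, and so $V_n(\mu)=0$. The bets, together with consistency and compactness of $\mathcal P(\mathsf X)$, then give
$$V_n(\zeta)\le\delta-|\zeta(g)|+o(1)\quad\text{uniformly in }\zeta.$$
For $\nu_n(\cdot|\mu)$-almost every belief, $s\ne\theta$ almost surely. After wait, the sign of $y$ therefore reveals $b$, and the posterior satisfies $|\zeta(g)|=1$. It follows that
$$0=V_n(\mu)\le\delta+\beta(\delta-1)+o(1)\le-\beta/3+o(1),$$
a contradiction.

## VII. Concluding Remarks

Condition (3) is exactly what a scheme needs in order to be asymptotically optimal throughout either class of Section III. For dominated models, continuity in the state plays no role: histograms suffice, and the controller needs only finite memory. When the channel is merely weakly continuous no fixed scheme suffices, although worst-case representatives do.

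The convergence results are asymptotic and give no rates. In Setting S we proved sufficiency only for point-mass weights. Theorems 3 and 4 use the exact filter and require a maximization over each cell, and the partitions in Theorem 4 are not explicit. We leave these points open.
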